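# RECURSIVE LEAST SQUARES WITH ARBITRARILY CORRELATED GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean-square performance bounds are proved for the recursive least squares (RLS) filter when its $p$-dimensional input is a zero-mean stationary Gaussian sequence. No mixing, covariance decay, or eigenvalue spread condition is imposed. The noise is assumed stationary with finite kurtosis $K^2$, and the forgetting factor $\lambda<1$ is assumed to satisfy $\varepsilon=p\ln(1/\lambda)\le 1/128$.

For i.i.d. noise independent of the input, and an input whose path spans $R^p$, the steady-state misadjustment lies between $\varepsilon/2-C\varepsilon^2$ and $\varepsilon+C\varepsilon^2$, where $C$ is an absolute constant. The lower value is the classical formula, and it is exact to first order for each ergodic input as $\lambda\to1$. The upper value is approached by narrowband inputs when $p$ is large and $\varepsilon$ is small. To first order, then, correlation in the input can double the misadjustment and can do no more.

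For noise that depends arbitrarily on its own past and on the input, the misadjustment is at most $(Kp)^{32\varepsilon}-1+C\varepsilon$. When the optimal weights follow an independent Gaussian random walk, the lag error exceeds its classical value by a factor of at most $p^{32\varepsilon}+C\varepsilon$. Convergence rates are also obtained for $\lambda=1$. All of the upper bounds follow from a new tail inequality, which holds uniformly over zero-mean stationary Gaussian sequences.

## I. INTRODUCTION

### A. Motivation: Unknown Correlation

A filter is made adaptive because the correlation of its input is unknown. The theorems that describe adaptive filters nevertheless ask for information about that correlation, usually a mixing rate or a covariance decay rate.

Farden [1] replaced the independence conditions of early stochastic approximation theory by covariance decay conditions, with bandlimited Gaussian data among his main examples. He expected algorithms built on accumulated sample covariances to converge fastest. He also named convergence rates, data-dependent gains, and nonstationary environments as important open subjects.

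These suggestions lead to the question treated here. If the gain is the inverse of the accumulated sample covariance, must anything be known about the correlation of Gaussian data in order to predict the performance of the filter?

### B. Purpose

Three things are established for zero-mean stationary Gaussian inputs and stationary noise with a finite fourth moment.

(i) When $p\ln(1/\lambda)\le1/128$, the steady-state output error of RLS obeys bounds that do not involve the correlation of the input.

(ii) For independent white noise and an input that spans $R^p$, the first-order misadjustment always lies between one and two times the classical value. Neither constant can be improved uniformly in $p$.

(iii) Bounds of the same kind hold for random-walk tracking and for growing memory.

The results concern the filter output. No such uniform mean-square bounds exist for the weight vector.

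### C. Contents and Organization

Chapter II describes the algorithm, and Chapter III reviews earlier work. Chapter IV contains the new results, their proofs, and examples concerning sharpness. Chapter V lists what remains open.

A prime denotes transpose, and $\|Y\|_n=(E|Y|^n)^{1/n}$. The letter $C$ denotes absolute constants, not always the same.

## II. THE SYSTEM CONSIDERED

### A. The Algorithm

Let $X_k\in R^p$ be the data vector and $s_k$ the desired response. Fix $0<\lambda\le1$, $\delta>0$, and a deterministic $W_1$. With $G_0=\delta I$, the RLS algorithm is

$$e_k=s_k-W_k'X_k,\qquad G_k=\lambda G_{k-1}+X_kX_k',\qquad W_{k+1}=W_k+G_k^{-1}X_ke_k .\tag{2.1}$$

This is the recursion $W_{k+1}=W_k+\mu_k(P_k-F_kW_k)$ of [1], with $P_k=s_kX_k$, $F_k=X_kX_k'$, and the matrix gain $\mu_k=G_k^{-1}$. As is well known [2], $W_k$ minimizes

$$\lambda^k\delta|w-W_1|^2+\sum_{j=1}^{k-1}\lambda^j(s_{k-j}-w'X_{k-j})^2 .\tag{2.2}$$

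Two standard facts will be needed. Let $\psi(w)=\psi(0)-2w'b+w'Aw$ be a non-negative quadratic with minimizer $W$. Let $X$ lie in the range of $A$, and put $h=X'A^{-1}X$, the inverse being taken on that range. Since $W'AW=\psi(0)-\psi(W)$, the Schwarz inequality gives

$$(W'X)^2\le h\,\psi(0).\tag{2.3}$$

Completing the square gives

$$\min_w\{\psi(w)+(s-w'X)^2\}=\psi(W)+\frac{(s-W'X)^2}{1+h}.\tag{2.4}$$

### B. Measures of Performance

Let $s_k=w_o'X_k+v_k$, $\sigma^2=Ev_k^2$, and $R=E\{X_kX_k'\}$. When $w_o$ is the Wiener solution, $\sigma^2$ is the minimum mean-square error. For $\lambda<1$, define

$$\varepsilon=p\ln(1/\lambda),\qquad M=\sigma^{-2}\lim_{k\to\infty}Ee_k^2-1 .\tag{2.5}$$

The number $M$ is the *misadjustment*.

In the *tracking model*, $w_o$ is replaced by a random walk $w_k=w_{k-1}+q_k$, equal to $w_o$ at time zero. The $q_k$ are i.i.d. $N(0,Q)$ and independent of $\{(X_k,v_k)\}$. The resulting increase in $\lim Ee_k^2$ is the *lag error* $L$.

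For white noise and $\lambda$ near one, the classical approximations [2], [3] are

$$M\approx p\,\frac{1-\lambda}{1+\lambda}\approx\frac{\varepsilon}{2},\qquad L\approx\frac{\operatorname{tr}(QR)}{1-\lambda^2}.\tag{2.6}$$

They are derived by treating $(1-\lambda)G_k$ as though it were nearly equal to $R$.

## III. EXISTING CONVERGENCE RESULTS

### A. Results Under Weak Dependence or Excitation

For scalar gains of order $1/k$ and Gaussian data, [1] gives almost sure (a.s.) convergence of the weights when the correlations at lag $u$ are $O(u^{-1/2})$. Later work reduced such hypotheses to conditions of ergodic type [4], [5], which supply no uniform rate. With a constant scalar gain, dependence can be far more damaging. Li and Wu [6] exhibit dependent data for which all positive stationary moments are infinite at every small step size.

Rigorous treatments of weighted least squares and of (2.6) were given by Niedźwiecki and Guo [7], by Guo, Ljung, and Priouret [8], and by Guo and Ljung [9]. They use excitation or mixing conditions to bound moments of $G_k^{-1}$. Recent finite-sample analyses use block small-ball conditions [10], or a burn-in period governed by the mixing rate [11].

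### B. Pathwise Results

The identity (2.4), together with the telescoping of $\ln\det G_k$, underlies the work of Lai and Wei [12]. It also underlies the individual-sequence bounds of Vovk [13] and of Azoury and Warmuth [14], and their discounted version [15].

These arguments need no mixing. The quantity that they control directly, however, is

$$\frac{e_k^2}{1+X_k'(\lambda G_{k-1})^{-1}X_k}.$$

To reach $e_k^2$ itself, one must restrict the denominator or else shrink or clip the prediction. The latter course brings the range of the responses, or their distance from a supplied guess, into the bound.

### C. Critique

A uniform theory cannot pass through moments of $G_k^{-1}$. Let $p=1$, let $X_k$ be the same $N(0,1)$ variable for all $k$, and let the noise be white and independent of it. The steady-state weight error then has infinite variance, although $M=(1-\lambda)/(1+\lambda)$.

What is needed is a direct bound on the denominator displayed above. The telescoping argument bounds the mean of its logarithm, which does not even imply that it has a finite mean. The next chapter closes this gap for Gaussian data.

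## IV. NEW CONVERGENCE RESULTS

### A. Bounds That Do Not Depend on the Correlation

The following assumptions will be used in various combinations.

**A1)** $\{X_k:-\infty<k<\infty\}$ is a zero-mean stationary Gaussian sequence in $R^p$, with $R\ne0$.

**A2)** $\{(X_k,v_k)\}$ is strictly stationary, $\sigma^2>0$, and $Ev_k^4=K^2\sigma^4<\infty$.

**A3)** Given $\{X_j:j\le k\}$ and $\{v_j:j<k\}$, the variable $v_k$ has mean zero and variance $\sigma^2$.

**A4)** The $v_k$ are i.i.d., have mean zero, and are independent of $\{X_k\}$.

**A5)** With probability one, $X_{-1},X_{-2},\ldots$ span $R^p$.

Assumptions A1 and A2 cover zero-mean jointly stationary Gaussian pairs $(X_k,s_k)$ of arbitrary correlation, with $K=\sqrt3$. This includes tapped delay lines and sensor arrays. Assumption A3 holds in the prediction of any stationary Gaussian autoregression of order at most $p$. Assumption A4 is the usual system identification model. Assumption A5 is used only for a lower bound.

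For $\lambda<1$, define

$$A_k=\sum_{j\ge1}\lambda^jX_{k-j}X_{k-j}',\qquad h_k=\sup_w\,\{2w'X_k-w'A_kw\}.\tag{4.1}$$

Thus $h_k=X_k'A_k^{-1}X_k$ if $X_k$ is in the range of $A_k$, and $h_k=\infty$ otherwise. Write $h=h_0$.

**THEOREM 1.** *If A1 holds and $0<\lambda<1$, then*

$$\Pr\{1+h>y\}\le 7\,y^{-1/(8\varepsilon)}\qquad\text{for all }y\ge1 .\tag{4.2}$$

**THEOREM 2.** *Suppose that A1 and A2 hold and that $0<\varepsilon\le1/128$. Then $M$ and $L$ exist and do not depend on $\delta$ or $W_1$. Moreover:*

*(a) Under A4, $M\le\varepsilon+C\varepsilon^2$. Under A4 and A5,*

$$\tfrac12\varepsilon-C\varepsilon^2\le M\le\varepsilon+C\varepsilon^2 .\tag{4.3}$$

*(b) With no further assumption, $M\le(Kp)^{32\varepsilon}-1+C\varepsilon$.*

*(c) Under A3, $M\le\varepsilon\,(Kp/\varepsilon)^{32\varepsilon}+C\varepsilon^2$.*

*(d) In the tracking model,*

$$L\le\big(p^{32\varepsilon}+C\varepsilon\big)\frac{\lambda\operatorname{tr}(QR)}{1-\lambda^2}.\tag{4.4}$$

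In particular, (b) gives $M\le C\varepsilon\ln(2Kp)$ whenever $\varepsilon\ln(Kp)\le1/32$.

The proof of Theorem 1 applies the telescoping argument to $m$ independent copies of the input at once. This multiplies the mean of $\ln(1+h)$ by at most $m$ in the bound, and it controls every linear combination of the copies. Each normalized combination has the law of the original input. A Gaussian rearrangement inequality shows that these combinations are numerous enough to detect events of probability $e^{-m/8}$.

For norms, a related connection between random subspaces and concentration is familiar from Dvoretzky's theorem [16]. The function $h$ is neither convex nor Lipschitz in the data, so a different tool is required.

The first lemma is the stationary form of the telescoping argument.

**LEMMA 1.** *Let $\{X_k\}$ be any strictly stationary sequence in $R^d$ with finite second moments. Then $E\ln(1+h)\le d\ln(1/\lambda)$. Equality holds if $A_0$ is a.s. nonsingular.*

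**PROOF.** For $\eta>0$, the variables $f_k=\ln\det(A_k+\eta I)$ are integrable and identically distributed. Since $A_1=\lambda(A_0+X_0X_0')$,

$$f_1-f_0\ge d\ln\lambda+\ln\big(1+X_0'(A_0+\eta I)^{-1}X_0\big).\tag{4.5}$$

Take expectations and let $\eta\downarrow0$. The quadratic form increases to $h$, and the inequality follows.

If $A_0$ is nonsingular, (4.5) is an equality at $\eta=0$. It then suffices to use the following fact.

(F) If $f$ and $\tilde f$ are finite and identically distributed, and $\tilde f-f$ is bounded below, then $E(\tilde f-f)=0$.

To verify (F), clip both variables at $\pm n$. The positive and negative parts of the difference of the clipped variables have equal means. As $n\to\infty$, they increase to the corresponding parts of $\tilde f-f$. Q.E.D.

Lemma 1 shows that $X_k$ lies a.s. in the range of $A_k$. That range is therefore the same subspace for all $k$, and inverses of $A_k$ will be taken on it.

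The next lemma is Neeman's extension of Borell's noise stability theorem [17]. Here $\Phi$ is the standard normal distribution function.

**LEMMA 2.** (Neeman) [18]. *Let $\Gamma$ be an $n\times n$ non-negative definite matrix with unit diagonal and non-negative entries. Let $Y_1,\ldots,Y_n$ be zero-mean jointly Gaussian vectors in $R^d$ with $E\{Y_iY_j'\}=\Gamma_{ij}I$, and let $(y_1,\ldots,y_n)$ be $N(0,\Gamma)$. If $\mathcal S$ is a Borel set with $\Pr\{Y_1\in\mathcal S\}=\Phi(z)$, then*

$$\Pr\{Y_i\in\mathcal S\text{ for all }i\}\le\Pr\{y_i\le z\text{ for all }i\}.$$

**LEMMA 3.** *Let $X$ be a zero-mean Gaussian sequence, let $\ell$ be a Borel function of the sequence with values in $[0,\infty]$, and let $\varepsilon>0$. Let $X^{(1)},X^{(2)},\ldots$ be independent copies of $X$, and put $X^u=\sum_{i\le m}u_iX^{(i)}$ for $u\in R^m$. Suppose that for every $m\ge1$ there is a random variable $\ell_m$ such that*

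$$E\ell_m\le m\varepsilon,\qquad \ell(X^u)\le\ell_m\quad\text{for all unit vectors }u\in R^m .$$

*Then $\Pr\{\ell(X)>x\}\le7e^{-x/(8\varepsilon)}$ for all $x\ge0$.*

**PROOF.** The assertion is trivial for $x\le2\varepsilon$. For $2\varepsilon<x\le21\varepsilon$, the Markov inequality with $m=1$ bounds the probability by $1/2$, which is less than $7e^{-21/8}$.

Let $x>21\varepsilon$ and $m=\lceil x/\varepsilon\rceil-21$. Then $m\ge1$ and $m+20<x/\varepsilon\le m+21$. Put $\mathcal S=\{\ell\le x\}$, and define $z$ by $\Pr\{X\in\mathcal S\}=\Phi(z)$. It may be assumed that $z<\infty$.

Let $U$ be a countable dense subset of the unit vectors in $R^m$ having non-negative entries, and let $Z$ be $N(0,I_m)$. It is claimed that

$$\Pr\{X^u\in\mathcal S\text{ for all }u\in U\}\le\Pr\{u'Z\le z\text{ for all }u\in U\}.\tag{4.6}$$

Consider first finitely many $u$, and a set that depends on finitely many coordinates of $X$. Those coordinates are a linear image of a standard Gaussian vector, so Lemma 2 applies with $\Gamma_{u\tilde u}=u'\tilde u\ge0$. A general Borel set can be approximated by such sets under the law of $X$, which is also the law of every $X^u$. The right side is continuous in $z$, so the inequality passes to the limit. Letting the finite subset increase to $U$ proves (4.6).

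Let $Z^+$ be the vector of positive parts of $Z$. When $Z^+\ne0$, one has $\sup_{u\in U}u'Z=|Z^+|$. The variable $|Z^+|^2$ has mean $m/2$ and variance $5m/4$. By the one-sided Chebyshev inequality,

$$\Pr\{|Z^+|>\sqrt m/2\}\ge\frac{m}{m+20}.$$

If $z\le\sqrt m/2$, then (4.6) would give

$$\frac{m}{m+20}\le\Pr\{\ell_m>x\}\le\frac{m\varepsilon}{x},$$

contrary to the choice of $m$. Hence $z>\sqrt m/2$, and

$$\Pr\{\ell(X)>x\}\le\tfrac12e^{-m/8}\le\tfrac12e^{21/8}e^{-x/(8\varepsilon)}\le7e^{-x/(8\varepsilon)}.$$

Q.E.D.

**PROOF of THEOREM 1.** Stack $m$ independent copies of $X_k$ into a stationary sequence $\mathbf X_k\in R^{mp}$. Let $H$ be the quantity $h_0$ of (4.1) for this sequence. By Lemma 1, $E\ln(1+H)\le m\varepsilon$.

For $u\in R^m$ and $w\in R^p$, one has $(u\otimes w)'\mathbf X_k=w'X_k^u$ for every $k$. Restricting the supremum that defines $H$ to vectors of the form $u\otimes w$ gives $h(X^u)\le H$. Lemma 3 now applies with $\ell=\ln(1+h)$ and $\ell_m=\ln(1+H)$. Q.E.D.

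Since $e^x-1\le xe^x$, Theorem 1 gives, for positive integers $n\le1/(16\varepsilon)$,

$$Eh^n\le7n\int_0^\infty x^{n-1}e^{nx-x/(8\varepsilon)}\,dx\le7\,n!\,(16\varepsilon)^n .$$

Also $h\le\ln(1+h)+h^2/2$. Hence, for $\varepsilon\le1/128$,

$$\|h\|_8\le C\varepsilon,\qquad Eh\le\varepsilon+C\varepsilon^2 .\tag{4.7}$$

The next two lemmas are stated under the hypotheses of Theorem 2, except that $v_k\equiv0$ is allowed. They cover the tracking model, of which fixed weights are the case $Q=0$. Define

$$\bar e_k=s_k-X_k'A_k^{-1}\sum_{j\ge1}\lambda^jX_{k-j}s_{k-j},\qquad J_k=\min_w\sum_{j\ge0}\lambda^j(s_{k-j}-w'X_{k-j})^2 .\tag{4.8}$$

Neither quantity changes if $w_*'X_j$ is subtracted from every $s_j$, even for a random vector $w_*$. The choice $w_*=w_k$ shows that $(\bar e_k,J_k,h_k)$ is stationary and that $EJ_k<\infty$.

**LEMMA 4.** *(i) $Ee_k^2\to E\bar e_0^2<\infty$ as $k\to\infty$.*

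*(ii) $E\{\bar e_0^2/(1+h)\}=(1-\lambda)EJ_0$.*

*(iii) For any random vector $w_*$, put $r_j=s_{-j}-w_*'X_{-j}$ and $B=(1-\lambda)\sum_{j\ge0}\lambda^jr_j^2$. Then*

$$(1-\lambda)J_0\le B,\qquad(\bar e_0-r_0)^2\le\frac{hB}{1-\lambda}.$$

**PROOF.** By (2.4), $J_0=\lambda J_{-1}+\bar e_0^2/(1+h)$, which gives (ii). Part (iii) follows from the definition of $J_0$ and from (2.3).

For (i), put $\hat A_k=\lambda G_{k-1}$ and $r_{k,j}=s_{k-j}-w_k'X_{k-j}$. By (2.2),

$$e_k=v_k-X_k'\hat A_k^{-1}\Big[\lambda^k\delta(W_1-w_k)+\sum_{j=1}^{k-1}\lambda^jX_{k-j}r_{k,j}\Big].\tag{4.9}$$

Shift the stationary sequence $\{(X_j,v_j,q_j)\}$ so that time $k$ becomes time zero. The law of (4.9) is unchanged. The shifted $\hat A_k$ preserves the range of $A_0$, which contains $X_0$, and it converges to $A_0$. The initial term in the bracket tends to zero. Thus $e_k$ converges in distribution to $\bar e_0$.

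It remains to prove uniform integrability. Put $\Theta=1+\operatorname{tr}A_1/(\lambda\delta)$, a variable with moments of all orders. Then $A_k\le\Theta\hat A_k$, so that $X_k'\hat A_k^{-1}X_k\le\Theta h_k$. By (2.3),

$$(e_k-v_k)^2\le\Theta h_k\Big[\lambda^k\delta|W_1-w_k|^2+\sum_{j=1}^{k-1}\lambda^jr_{k,j}^2\Big].$$

The factor $\Theta h_k$ is bounded in $L^4$ by (4.7). The bracket is bounded in $L^2$, because $\|r_{k,j}^2\|_2$ grows at most linearly in $j$. Hence $e_k^2$ is bounded in $L^{4/3}$. Q.E.D.

**LEMMA 5.** *Suppose that $0\le V\le Y_1+hY_2/(1-\lambda)$, where $\|Y_1\|_2\le\beta$ and $\|Y_2\|_2\le\beta$. Then, for every $\theta\ge1$,*

$$EV\le\theta^{32\varepsilon}\,E\frac{V}{1+h}+\frac{Cp\,\varepsilon\beta}{\theta}.$$

**PROOF.** Let $\chi$ be the indicator of $\{1+h>\theta^{32\varepsilon}\}$. Then

$$V\le\theta^{32\varepsilon}\frac{V}{1+h}+hV\chi .$$

Theorem 1 gives $\|\chi\|_4\le2/\theta$. By the Hölder inequality,

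$$E\{hV\chi\}\le\beta\Big(\|h\|_4+\frac{\|h\|_8^2}{1-\lambda}\Big)\|\chi\|_4 .$$

The result follows from (4.7) and the inequality $\varepsilon/(1-\lambda)\le2p$. Q.E.D.

**PROOF of THEOREM 2.** Existence and independence of the initial conditions follow from Lemma 4(i).

*Part (a).* Put $N_k=\sum_{j\ge1}\lambda^{2j}X_{k-j}X_{k-j}'$. Averaging over the noise in (4.8) gives $E\{\bar e_0^2\mid X\}=\sigma^2(1+g)$, where

$$g=X_0'A_0^{-1}N_0A_0^{-1}X_0,\qquad0\le g\le h .\tag{4.10}$$

Thus $M=Eg\le Eh$, and (4.7) gives the upper bound.

Now assume A5, and put

$$S=A_0+X_0X_0',\qquad D_k=A_k-N_k,\qquad T=\operatorname{tr}\{S^{-1}(S-D_0)\}.$$

With $b=\sum_{j\ge0}\lambda^jX_{-j}v_{-j}$, one has $J_0=\sum_{j\ge0}\lambda^jv_{-j}^2-b'S^{-1}b$ and $E\{bb'\mid X\}=\sigma^2(S-D_0)$. Lemma 4(ii) therefore reads

$$E\frac{1+g}{1+h}=1-(1-\lambda)ET,\qquad\text{that is,}\qquad E\frac{g}{1+h}=E\frac{h}{1+h}-(1-\lambda)ET .$$

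Both $g-g/(1+h)$ and $\ln(1+h)-h/(1+h)$ lie between $0$ and $h^2$. Lemma 1 gives $E\ln(1+h)=\varepsilon$. Consequently

$$\big|M-\varepsilon+(1-\lambda)ET\big|\le Eh^2\le C\varepsilon^2 .\tag{4.11}$$

To bound $ET$, note that $D_0\ge(1-\lambda)A_0$ is positive definite and that

$$D_1=\lambda^2D_0+\lambda(1-\lambda)S .$$

Let $d_1,\ldots,d_p\in(0,1]$ be the eigenvalues of $S^{-1}D_0$. Then

$$\ln\det D_1-\ln\det D_0=\sum_{i=1}^p\phi(d_i),\qquad\phi(d)=\ln\Big(\lambda^2+\frac{\lambda(1-\lambda)}{d}\Big).$$

The right side is bounded below, so its mean is zero by (F). The function $\phi$ is convex and strictly decreasing, and it vanishes at $\lambda/(1+\lambda)$. The Jensen inequality gives $p^{-1}E\sum_id_i\ge\lambda/(1+\lambda)$. Since $T=p-\sum_id_i$,

$$(1-\lambda)ET\le p\,\frac{1-\lambda}{1+\lambda}=p\tanh\frac{\varepsilon}{2p}\le\frac\varepsilon2 .$$

Together with (4.11), this proves the lower bound.

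*Part (b).* Take $w_*=w_o$ in Lemma 4, so that $r_j=v_{-j}$. Then $EB=\sigma^2$ and $\|B\|_2\le K\sigma^2$. Moreover,

$$E\frac{\bar e_0^2}{1+h}\le\sigma^2,\qquad\bar e_0^2\le2v_0^2+\frac{2hB}{1-\lambda}.\tag{4.12}$$

Apply Lemma 5 with $V=\bar e_0^2$, $\beta=2K\sigma^2$, and $\theta=Kp$.

*Part (c).* Put $z=\bar e_0-v_0$. Both $z$ and $h$ are functions of the conditioning variables in A3. Hence $\sigma^2M=Ez^2$, and the first inequality of (4.12) becomes

$$E\frac{z^2}{1+h}\le\sigma^2E\frac{h}{1+h}\le\sigma^2\varepsilon .$$

By Lemma 4(iii), $z^2\le hB/(1-\lambda)$. Apply Lemma 5 with $V=z^2$, $\beta=K\sigma^2$, and $\theta=Kp/\varepsilon$.

*Part (d).* The error $\bar e_0$ is the sum of its value for $Q=0$ and a term linear in $\{q_k\}$. Reversing the sign of $\{q_k\}$ shows that the two are orthogonal. Thus $L$ equals $E\bar e_0^2$ computed with $v_k\equiv0$.

Take $w_*=(1-\lambda)\sum_{j\ge0}\lambda^jw_{-j}$, so that $r_j=(w_{-j}-w_*)'X_{-j}$. A variance is half the mean squared difference of two independent draws. Applied to the weights $(1-\lambda)\lambda^j$, this gives

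$$EB=\tfrac12(1-\lambda)^2\sum_{i,j\ge0}\lambda^{i+j}|i-j|\operatorname{tr}(QR)=\frac{\lambda\operatorname{tr}(QR)}{1-\lambda^2}.$$

Since $r_0=X_0'\sum_{j\ge0}\lambda^{j+1}q_{-j}$, one also has $Er_0^2=\lambda EB$.

Each $r_j$ is the inner product of two independent zero-mean Gaussian vectors, so $\|r_j^2\|_2\le3Er_j^2$. Hence $\|r_0^2\|_2$ and $\|B\|_2$ are at most $3EB$. Lemma 4 gives

$$E\frac{\bar e_0^2}{1+h}\le EB,\qquad \bar e_0^2\le2r_0^2+\frac{2hB}{1-\lambda}.$$

Apply Lemma 5 with $V=\bar e_0^2$, $\beta=6EB$, and $\theta=p$. Q.E.D.

### B. Application of Theorem 2

The first application justifies both formulas in (2.6) without any decay rate.

**COROLLARY.** *Suppose that A1, A2, and A4 hold, that $\{X_k\}$ is ergodic, and that $R$ is nonsingular. Then, as $\lambda\to1$,*

$$M/\varepsilon\to\tfrac12,\qquad(1-\lambda^2)L\to\operatorname{tr}(QR).$$

**PROOF.** The ergodic theorem gives A5. Since Cesàro convergence implies Abel convergence, it also gives $(1-\lambda)A_0\to R$ and $(1-\lambda^2)N_0\to R$ a.s. Thus $T\to p/2$. Since $0\le T\le p$, the first assertion follows from (4.11).

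With $v_k\equiv0$, (4.8) reduces to $\bar e_0=X_0'A_0^{-1}\sum_{j\ge0}\lambda^jA_{-j}q_{-j}$. Hence

$$L=\sum_{j\ge0}\lambda^{2j}\,E\,|Q^{1/2}A_{-j}A_0^{-1}X_0|^2 .$$

By stationarity, $A_{-j}A_0^{-1}\to I$ in probability for any choice of $j=j(\lambda)$. By Fatou's lemma, the infimum over $j$ of the expectations has lower limit at least $\operatorname{tr}(QR)$. The matching upper limit is supplied by (4.4). Q.E.D.

**EXAMPLE 1.** This example shows that the upper constant in (4.3) cannot be reduced.

Let $\zeta_1,\ldots,\zeta_p$ be distinct points of the unit circle, forming a set closed under conjugation. Let $x_k$ be a real zero-mean stationary Gaussian sequence whose spectrum consists of lines at exactly these points. Put $X_k=(x_k,\ldots,x_{k-p+1})'$. Almost surely all the line amplitudes are nonzero. The sequences $w'X_k$ are then exactly the real combinations of the $\zeta_i^k$, and A5 holds.

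In this case the error filter is time invariant, as in general exponential smoothing [19]. Put

$$c(z)=\prod_{i=1}^p\frac{1-\zeta_iz}{1-\lambda\zeta_iz}=\sum_{j\ge0}c_jz^j .$$

By partial fractions, there is a vector $b$ with $c_j=-\lambda^jb'X_{-j}$ for all $j\ge1$. Since $c(\zeta_i^{-1})=0$, one has $\sum_{j\ge0}c_jX_{-j}=0$, which says that $A_0b=X_0$. Comparison with (4.8) gives $\bar e_0=\sum_{j\ge0}c_jv_{-j}$. Under A4, therefore,

$$1+M=\frac1{2\pi}\int_{-\pi}^{\pi}|c(e^{i\omega})|^2\,d\omega .$$

Let all the $\zeta_i$ tend to $1$, and put $\alpha=(1-\lambda)/\sqrt\lambda$. The integrand converges uniformly to

$$\lambda^{-p}\Big(1+\frac{\alpha^2}{4\sin^2(\omega/2)}\Big)^{-p}\ \ge\ e^{\varepsilon}\Big(1-\min\Big\{1,\frac{p\pi^2\alpha^2}{4\omega^2}\Big\}\Big).$$

The limit of $1+M$ is thus at least $e^\varepsilon(1-\alpha\sqrt p)$. Since $\alpha=2\sinh(\varepsilon/2p)$, the supremum over inputs satisfies

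$$\sup M\ge\varepsilon\,(1-2/\sqrt p)\qquad(\varepsilon\le1/128).\tag{4.13}$$

The same bound holds for the supremum over stable autoregressive moving average inputs. To see this, multiply the autocovariance of $x_k$ at lag $j$ by $\rho^{|j|}$, and let $\rho\uparrow1$. The finite-dimensional laws converge, and the tails of the series for $A_0$ and $N_0$ are uniformly small in mean. Hence $g$ converges in distribution, and Fatou's lemma applies.

**EXAMPLE 2.** Some hypothesis such as normality is necessary, even for independent bounded data.

Let $p=1$, and fix $0<a<1-\lambda$. Let the $X_k$ be i.i.d. and symmetric, with $X_k^2=1$ with probability $a$ and $X_k^2=\lambda^n$ otherwise. Then $a\le R\le1$.

On the event that $X_0^2=1$ and $X_{-1}^2=\cdots=X_{-n}^2=\lambda^n$, one has $A_0\le2\lambda^{n+1}/(1-\lambda)$ and $N_0\ge\lambda^{n+2}$. Under A4, (4.10) gives

$$M\ge\frac{a(1-\lambda)^2}{4}\Big(\frac{1-a}{\lambda}\Big)^n,$$

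which is unbounded in $n$.

### C. An a.s. Convergence Result for Growing Memory

The case $\lambda=1$ corresponds to the decreasing gains of [1]. Put

$$z_k=(W_k-w_o)'X_k,\qquad\varepsilon_k=k^{-1}\ln\det(I+kR/\delta).$$

In this section, $C'$ denotes constants that depend only on $R$, $\delta$, $|W_1-w_o|$, and $Ev_k^4$. They do not depend on the correlation between different times.

**THEOREM 3.** *Let $\lambda=1$, and suppose that A1 and A2 hold. Then, for $n\ge2$,*

$$\frac1n\sum_{k=1}^nEe_k^2\le\sigma^2+\frac{C'(\ln n)^3}{n}.\tag{4.14}$$

*If A4 also holds, then $z_k\to0$ a.s., and*

$$Ez_k^2\le\big(\sigma^2+\delta|W_1-w_o|^2\big)(\varepsilon_k+C\varepsilon_k^2)\qquad\text{whenever }\varepsilon_k\le1/128 .\tag{4.15}$$

**PROOF.** Put $\hat h_k=X_k'G_{k-1}^{-1}X_k$. Let $H_k$ be the same quantity for $m$ stacked copies of the input, with initial matrix $\delta I_{mp}$.

Additional past data can only reduce $H_k$. By stationarity, $E\ln(1+H_k)$ is therefore nonincreasing in $k$. Telescoping and the concavity of $\ln\det$ give

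$$k\,E\ln(1+H_k)\le E\ln\det\Big(I+\delta^{-1}\sum_{j=1}^k\mathbf X_j\mathbf X_j'\Big)\le mk\varepsilon_k .$$

For a unit vector $u$, one has $|u\otimes w|=|w|$, so that $\hat h_k(X^u)\le H_k$ as before. By Lemma 3, the bound (4.2) holds for $\hat h_k$ with $\varepsilon_k$ in place of $\varepsilon$. So does (4.7) when $\varepsilon_k\le1/128$.

Assume A4. Then

$$z_k=X_k'G_{k-1}^{-1}\Big[\delta(W_1-w_o)+\sum_{j=1}^{k-1}X_jv_j\Big].$$

The squares of the coefficients of the $v_j$ sum to at most $\hat h_k$. The square of the remaining term is at most $\delta|W_1-w_o|^2\hat h_k$. This proves (4.15).

It also gives $Ez_k^4\le C'E\hat h_k^2\le C'\varepsilon_k^2$ for large $k$. Since $\varepsilon_k\le C'(\ln k)/k$ for $k\ge2$, these fourth moments are summable. Hence $z_k\to0$ a.s.

Now assume only A1 and A2, and put $\Delta_k=e_k^2/(1+\hat h_k)$. Iterating (2.4) gives

$$\sum_{k=1}^n\Delta_k\le\delta|W_1-w_o|^2+\sum_{k=1}^nv_k^2 .\tag{4.16}$$

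Hence $\|\Delta_k\|_2\le C'k$. Also $\|\hat h_k\|_4\le C'$, because $\hat h_k\le|X_k|^2/\delta$.

By the tail bound, there is a constant $k_o\le C'$ and a sequence $t_k=C'(\ln k)^2/k$ such that, for $k\ge k_o$, the sequence decreases and $\Pr\{\hat h_k>t_k\}\le7k^{-12}$. For these $k$, the Hölder inequality gives

$$Ee_k^2\le(1+t_k)E\Delta_k+C'k^{-2}.$$

Summation by parts and (4.16) give $\sum_{k=k_o}^nt_kE\Delta_k\le C'(\ln n)^3$. The terms with $k<k_o$ contribute at most $C'$. One more use of (4.16) proves (4.14). Q.E.D.

### D. Discussion

None of the upper bounds requires $(1-\lambda)G_k$ to resemble $R$. In Example 1 the input is perfectly predictable, and the sample covariance does not converge to $R$. The Corollary and Example 1 together show that the classical value $\varepsilon/2$ is correct for each fixed nonsingular ergodic input, but that the convergence to it is not uniform. Theorem 2 limits the first-order discrepancy to a factor of two.

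Stationarity supplies a bound that is linear in the dimension (Lemma 1). Normality converts that bound into an exponential tail (Lemma 3). Lemma 3 assumes no regularity of $\ell$, and it may be useful for other self-normalized statistics.

## V. CONCLUSION

### A. Summary of New Results

For zero-mean stationary Gaussian inputs, stationary noise with a finite fourth moment, and $p\ln(1/\lambda)\le1/128$, the misadjustment and the random-walk lag error of RLS have been bounded without reference to the correlation of the input. For independent white noise and an input that spans $R^p$, the first-order misadjustment lies between $\varepsilon/2$ and $\varepsilon$. Both constants are best possible uniformly in $p$. With growing memory and independent white noise, the output converges a.s. to the optimal output, even if the input is not ergodic.

### B. Suggestions for Future Work

Theorem 2(b) exceeds the lower bound in (4.3) by a factor of order $\ln(2Kp)$. Whether the dependence on $\ln p$ is necessary has not been determined. No attempt has been made to optimize $C$ or the threshold $1/128$.

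Inputs formed by filtering finite-alphabet symbols, as in channel equalization, are not covered. Example 2 shows that an extension to them must use the symbol distribution.
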